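# Sharp limits to parameter inference of multiscale diffusions through the homogenized model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters $(\alpha,\sigma)$ of a two-scale Langevin equation with a known smooth periodic fast potential can be sought through a homogenized likelihood. In one dimension the homogenized equation determines them. We find how badly this can fail in dimension $d\ge2$, when $\sigma$ ranges over a fixed interval $[\sigma_-,\sigma_+]$ and the fast potential has oscillation at most $H$, with no bound on its derivatives. As $H\to\infty$, the largest possible number of parameters with the same homogenized equation is $\exp(H/(2\sigma_-)+O(\log H))$. The smallest possible relative variation of the effective diffusivity over the whole interval is $\exp(-\exp(H/(2\sigma_+)+O(\log H)))$. Both orders are attained with isotropic effective coefficients. Under Gaussian noise, a dissipative slow potential and a product prior on $(\alpha/\sigma,\sigma)$, doubly exponentially many observations can therefore leave the prior on $\sigma$ almost unchanged in the homogenization limit. Without a bound on $H$, every continuous curve of symmetric matrices between $0$ and $I$ is a uniform limit of homogenized coefficients, viewed as functions of $\sigma$.

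**AMS subject classifications.** 35B27, 60J60, 62F15, 62M05.

**Keywords.** Multiscale diffusions, Bayesian inference, homogenization, identifiability, laminates, Stieltjes functions.

## 1 Introduction

Abdulle, Garegnani and Pavliotis [2] seek the parameters $(\alpha,\sigma)$ of a two-scale Langevin equation from noisy observations. They replace the multiscale forward map by a cheaper one, which computes the homogenized coefficients $(A,\Sigma)=\mathcal H(\alpha,\sigma)$ and then solves the homogenized equation. Their Theorem 1 states, under an equicontinuity assumption, that the two posteriors merge as the scale parameter $\varepsilon$ vanishes. One would like to improve this to a statement that the posterior locates $(\alpha,\sigma)$. This requires inverting $\mathcal H$, which is always possible in one dimension.

We determine how far this improvement can go in dimension $d\ge2$. Let $\sigma\in[\sigma_-,\sigma_+]$, and consider all smooth periodic fast potentials of oscillation at most $H$. Denote by $m(H)$ the largest size of a fibre of $\mathcal H$, and by $\delta(H)$ the infimum of the logarithmic oscillation of $\sigma\mapsto\Sigma$. Theorems 1 and 2 give, for large $H$,

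$$
H^{-34}e^{H/(2\sigma_-)}\le m(H)\le 3e^{H/(2\sigma_-)},\qquad
H^{-34}e^{H/(2\sigma_+)}\le \log\frac1{\delta(H)}\le 41e^{H/(2\sigma_+)} .
$$

Thus a reversible diffusion can have an isotropic effective diffusivity which is independent of the temperature $\sigma$ on a prescribed interval, up to a doubly exponentially small relative error. The constants $1/(2\sigma_\pm)$ in the exponents are optimal. Theorem 3 characterizes, up to uniform approximation, all the temperature dependences which are possible when $H$ is unrestricted. Theorem 4 draws the consequences for the posterior under the statistical assumptions of Section 6. These are worst-case results. We do not control the derivatives of our potentials, and we make no attempt to optimize the power of $H$.

Much of the literature on inference for these equations concerns the effective coefficients $(A,\Sigma)$, see [3, 17]. Our results concern the remaining step from $(A,\Sigma)$ to $(\alpha,\sigma)$. In elliptic problems, homogenized forward maps are used to recover parameters of a known microstructure in [1], and the difficulty of distinguishing an unknown oscillatory coefficient from its homogenized limit is discussed in [16]. Here the microstructure is known and there are only two scalar unknowns. Transport coefficients which decrease with temperature have been reported for driven systems [18, 19], whereas our dynamics is at equilibrium. We are not aware of earlier bounds on $m(H)$ or $\delta(H)$ for $d\ge2$.

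The closest mathematical work is in the theory of composites. The analyticity and positivity used in Section 3 go back to Bergman [6], Milton [13] and Golden and Papanicolaou [10]. The realization of Stieltjes functions by laminates in Lemma 4 is also classical, see [14] and [15, Chapter 18]. A closure theorem for high-contrast diffusion at fixed material parameters is proved in [8]. Our problem differs in that it concerns the ratio of a conductivity to a partition function, both generated by one potential at all temperatures simultaneously. The main work is to prescribe this ratio in all directions, with the best accuracy that analyticity permits.

## 2 Problem statement

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $V_1\in C^\infty(\mathbb T^d)$, and let $V_0$ be a smooth confining potential with bounded Hessian. For $\varepsilon,\alpha,\sigma>0$ we consider

$$
\mathrm dx^\varepsilon=-\alpha\nabla V_0(x^\varepsilon)\,\mathrm dt-\frac1\varepsilon\nabla V_1\Big(\frac{x^\varepsilon}{\varepsilon}\Big)\mathrm dt+\sqrt{2\sigma}\,\mathrm dW,\qquad x^\varepsilon(0)=x_0. \tag{1}
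$$

As $\varepsilon\to0$, the solution converges in law in $C([0,T],\mathbb R^d)$, for each $T$, to the solution of

$$
\mathrm dx^0=-A\nabla V_0(x^0)\,\mathrm dt+\sqrt{2\Sigma}\,\mathrm dW,\qquad x^0(0)=x_0, \tag{2}
$$

where $(A,\Sigma)=\mathcal H(\alpha,\sigma):=(\alpha K(\sigma),\sigma K(\sigma))$ and $K$ is given by (4) below [9, Theorem 2.3 and Lemma 3.2].

For a symmetric, bounded and uniformly positive definite matrix field $G$ on $\mathbb T^d$, define the symmetric matrix $\hom(G)$ by

$$
\xi\cdot\hom(G)\xi=\min_{u\in H^1(\mathbb T^d)}\int_{\mathbb T^d}(\xi+\nabla u)\cdot G\,(\xi+\nabla u). \tag{3}
$$

For a bounded measurable function $U$ and $b\in\mathbb R$, put $M_U(b)=\hom(e^{-bU}I)$ and $Z_U(b)=\int e^{-bU}$. Then

$$
K(\sigma)=\frac{M_{V_1}(1/\sigma)}{Z_{V_1}(1/\sigma)},\qquad 0<K(\sigma)\le I. \tag{4}
$$

Let us fix $J=[\sigma_-,\sigma_+]$ with $0<\sigma_-<\sigma_+$, and write $\Sigma(\sigma)=\sigma K(\sigma)$. Two parameters have the same image under $\mathcal H$ if and only if $\alpha/\sigma=\alpha'/\sigma'$ and $\Sigma(\sigma)=\Sigma(\sigma')$. Inverting $\mathcal H$ therefore amounts to inverting $\Sigma(\cdot)$.

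**Definition 1.** Let $\mathcal V_H$ be the set of $V_1\in C^\infty(\mathbb T^d)$ with $\max V_1-\min V_1\le H$. We set

$$
m(V_1)=\sup_{\Sigma_*}\#\{\sigma\in J:\Sigma(\sigma)=\Sigma_*\},\qquad
\delta(V_1)=\max_{|\xi|=1}\ \max_{\sigma,\sigma'\in J}\ \log\frac{\xi\cdot\Sigma(\sigma)\xi}{\xi\cdot\Sigma(\sigma')\xi},
$$

and $m(H)=\sup_{\mathcal V_H}m(V_1)$, $\delta(H)=\inf_{\mathcal V_H}\delta(V_1)$.

**Remark 1.** For $d=1$, the Lifson–Jackson formula [12] can be written as

$$
K(\sigma)^{-1}=\iint\cosh\frac{V_1(x)-V_1(x')}{\sigma}\,\mathrm dx\,\mathrm dx'.
$$

Hence $K$ is nondecreasing, so that $m(H)=1$ and $\delta(H)=\log(\sigma_+/\sigma_-)$ for every $H$.

Adding a constant to $V_1$ does not change $K$. In Sections 3 and 4 we therefore write $V_1=HU$ with $0\le U\le1$, and $b=H/\sigma$. We denote by $S$ the strip $\{b\in\mathbb C:|\operatorname{Im}b|\le\pi\}$ and by $S^\circ$ its interior.

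## 3 Identifiability analysis

We first prove the bounds which hold for every potential.

**Lemma 1.** *Let $V_1\in\mathcal V_H$ and $0<s\le H$. There is a holomorphic function $F$ on $S^\circ$ such that $|F|\le70$, $F(0)=1/2$, and*

$$
|F(H/\sigma)|\le\Big|1-\frac{s}{\Sigma_{11}(\sigma)}\Big|\qquad\text{for all }\sigma>0 .
$$

*Proof.* For $b\in S^\circ$ the function $G_b=e^{-b(U-1/2)}$ satisfies

$$
\operatorname{Re}G_b\ge e^{-|\operatorname{Re}b|/2}\cos(\operatorname{Im}b/2)>0.
$$

By the Lax–Milgram lemma, the equation $\nabla\cdot(G_b(e_1+\nabla u_b))=0$ has a unique mean-zero solution in $H^1(\mathbb T^d;\mathbb C)$. It depends holomorphically on $b$, since the operator and the right-hand side do. Testing the equation with $\bar u_b$ gives

$$
a(b):=\int G_b\,(1+\partial_1u_b)=\int G_b\,|e_1+\nabla u_b|^2 .
$$

Thus $a$ is holomorphic, $\operatorname{Re}a>0$ and $a(0)=1$. Let $z(b)=\int G_b$ and define

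$$
F(b)=\frac{a(b)-(s/H)\,b\,z(b)}{(1+a(b))\cosh^4(b/4)} .
$$

With $x=|\operatorname{Re}b|$, we have $|1+a|\ge\max\{1,|a|\}$, $|z|\le e^{x/2}$ and $|\cosh(b/4)|^2\ge e^{x/2}/4$. Therefore

$$
|F(b)|\le16e^{-x}\big(1+(x+\pi)e^{x/2}\big)\le16(1+\pi)<70.
$$

The last assertion follows from the identity $\Sigma_{11}(\sigma)=Ha(b)/(bz(b))$ at $b=H/\sigma$. □

**Theorem 1.** *If $H\ge\sigma_+$ and $H/\sigma_+ +1\le H/\sigma_-$, then in every dimension*

$$
m(H)\le3e^{H/(2\sigma_-)},\qquad \delta(H)\ge\exp\big(-41e^{H/(2\sigma_+)}\big).
$$

*Proof.* The map $b\mapsto\tanh(b/4)$ is conformal from $S^\circ$ onto the unit disc, and

$$
-\log\tanh(t/4)\ge2e^{-t/2}\quad(t>0),\qquad -\int_{\mathbb R}\log|\tanh(t/4)|\,\mathrm dt=\pi^2. \tag{5}
$$

Suppose that $\Sigma_{11}$ takes the same value $s$ at distinct points $\sigma_1,\dots,\sigma_m\in J$. Then $s\le\sigma_+\le H$, and the function $F$ of Lemma 1 vanishes at the points $H/\sigma_j$. Dividing by the corresponding Blaschke factors and evaluating at $0$, we obtain

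$$
\frac12\le70\prod_{j=1}^m\tanh\frac{H}{4\sigma_j}.
$$

By (5), $2me^{-H/(2\sigma_-)}\le\log140<5$, which is the first bound.

It follows that $\delta=\delta(V_1)$ is positive, and we may assume $\delta<1$. Let us apply Lemma 1 with $s=\Sigma_{11}(\sigma_+)$, and put $b_0=H/\sigma_+$. On the segment $I_0=[b_0,b_0+1]$ we have $|F|\le e^\delta-1\le70\delta$. The function

$$
\Gamma(b)=-\pi^{-2}\int_{I_0}\log|\tanh((b-t)/4)|\,\mathrm dt
$$

is continuous on $S$, harmonic on $S^\circ\setminus I_0$, and vanishes on $\partial S$ and at infinity. By (5), $\Gamma\le1$ on $I_0$ and $\Gamma(0)\ge2\pi^{-2}e^{-(b_0+1)/2}$.

The function $\log(|F|/70)+\Gamma\log(1/\delta)$ is thus subharmonic on $S^\circ\setminus I_0$, with nonpositive upper limits at the boundary and at infinity. The maximum principle at $b=0$ yields

$$
\log(1/\delta)\le\tfrac12\pi^2e^{1/2}\log(140)\,e^{b_0/2}\le41e^{b_0/2}.\qquad\square
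$$

## 4 Construction of the fast potential

From now on $d\ge2$. The diffusivity $\Sigma$ is constant when $M_U/Z_U$ is proportional to $b$. We start from a medium whose partition function behaves as $b^{-2}$. We then cross it in each direction by thin membranes, which carry almost no Gibbs mass and whose resistance behaves as $b$. This gives the desired proportionality with a polynomially small error. We remove that error, up to a doubly exponentially small remainder, by adjusting the membranes.

### 4.1 Laminates

We use three standard facts on (3), see [4], [5, Chapters 1 and 2], [7] and [11].

**(H1)** The map $\hom$ is monotone and positively homogeneous. It is continuous under almost everywhere convergence of fields with uniform ellipticity bounds.

**(H2)** If $\Omega_1,\dots,\Omega_k$ is a polyhedral partition of $\mathbb T^d$, then, as the integer $n$ tends to infinity,

$$
\hom\Big(\sum_j1_{\Omega_j}G_j(n\,\cdot)\Big)\to\hom\Big(\sum_j1_{\Omega_j}\hom(G_j)\Big).
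$$

**(H3)** If $G$ depends only on $\nu\cdot x$ modulo $1$, with $\nu\in\mathbb Z^d\setminus\{0\}$, so does the minimizer in (3). In particular, if $G$ is diagonal in an orthonormal frame containing $\nu/|\nu|$, so is $\hom(G)$. Its entry along $\nu$ is the harmonic mean of the corresponding entry of $G$, and its other entries are the arithmetic means.

**Definition 2.** A *medium* is a pair $(M,Z)$ of functions of $b\in\mathbb R$ which is a pointwise limit of pairs $(M_{U_n},Z_{U_n})$ with uniformly bounded $U_n$. We call $Z$ its *mass*. It is a *unit medium* if one can take $0\le U_n\le1$.

By (H1), the functions $\log(\xi\cdot M_U\xi)$ and $\log Z_U$ are Lipschitz with constant $\|U\|_\infty$. Hence the convergence in Definition 2 is locally uniform, and the media generated by potentials with values in a fixed interval form a set closed under pointwise limits.

**Lemma 2.** *If $(M_j,Z_j)$ are media and $(\Omega_j)$ is a finite polyhedral partition, then $\big(\hom(\sum_j1_{\Omega_j}M_j),\sum_j|\Omega_j|Z_j\big)$ is a medium. It is a unit medium if all the $(M_j,Z_j)$ are.*

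*Proof.* For pairs generated by potentials $U_j$, apply (H2) to the potentials $\sum_j1_{\Omega_j}U_j(n\,\cdot)$. The general case follows from (H1) and closedness. □

We may therefore laminate media according to (H3), and the masses are averaged arithmetically. By closedness, we may also laminate a continuous compact family of media, generated by potentials in a common interval, according to any probability measure.

**Lemma 3.** *Let $(M,Z)$ be a unit medium with $\kappa_-I<M/Z<\kappa_+I$ on a compact interval, where $\kappa_\pm$ are continuous functions. There is $U\in C^\infty(\mathbb T^d;[0,1])$ such that $M_U$ is a multiple of the identity and $M_U/Z_U$ satisfies the same inequalities.*

*Proof.* Choose a potential $U_0$ with values in $[0,1]$ for which the inequalities hold. The images $gD$ of $D=\{0<x_1<\dots<x_d<1/2\}$ under the signed permutation matrices $g$ tile the torus. Put $U_n(x)=U_0(ng^{-1}x)$ for $x\in gD$. Then $Z_{U_n}\to Z_{U_0}$ and, by (H2),

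$$
M_{U_n}\to\hom\Big(\sum_g1_{gD}\,gM_{U_0}g^\top\Big).
$$

The eigenvalues of the limit lie between the extreme eigenvalues of $M_{U_0}$. The inequalities thus hold for $U_n$ with $n$ large and, by (H1), for a sufficiently fine radial mollification $U$ of $U_n$. Since $U$ is invariant under signed permutations, $M_U$ commutes with them and is scalar. □

The next lemma provides the membranes.

**Lemma 4.** *Let $r$ be holomorphic near $S$ and real on $\mathbb R$, with $r(0)=1$ and $\operatorname{Im}r(t+i\pi)\ge0$ for $t\in\mathbb R$. Assume that $|r(b)-r_*|\le Ce^{\operatorname{Re}b/2}$ on $S$ for some $r_*\ge0$ and $C>0$. Then for any indices $j\ne j'$ there is a diagonal unit medium with*

$$
M_{jj}(b)=1/r(b),\qquad M_{j'j'}(b)=r(-b),
$$

*whose mass and remaining diagonal entries are equal to $1-r'(0)(1-e^{-b})$.*

*Proof.* For real $b$, the residue theorem applied on $S$ to $(r(\zeta)-r_*)/(e^{\zeta-b}-1)$ gives

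$$
r(b)=r_*+\frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}r(t+i\pi)}{1+e^{t-b}}\,\mathrm dt .
$$

Let $z_\theta(b)=\theta+(1-\theta)e^{-b}$. We have $z_1=1$, and $(1+e^{t-b})^{-1}=\theta/z_\theta(b)$ for $\theta=(1+e^t)^{-1}$. Hence $r=\int z_\theta^{-1}\rho(\mathrm d\theta)$ for a positive measure $\rho$ on $[0,1]$, of total mass $r(0)=1$. Moreover, $r'(0)=\int(1-\theta)\rho(\mathrm d\theta)$.

Laminate the constant potentials $0$ and $1$ in proportions $\theta$ and $1-\theta$, with normal $e_{j'}$. The result has entry $1/z_\theta(-b)$ in direction $j'$, while its other entries and its mass are $z_\theta(b)$. Laminating these media according to $\rho$, with normal $e_j$, gives the stated formulas. □

### 4.2 Analytic cut-offs

Lemma 4 requires a function defined on all of $S$. The following lemma lets us localize a correction to a bounded region without leaving this class.

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. For $0<L\le B/2$, set*

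$$
Q=\{b\in\mathbb C:\operatorname{dist}(b,[2L,2B])<C_0\},\qquad E(b)=\exp\big(-\tfrac12e^{b/2-L}\big).
$$

*Then there are entire functions $\varphi$ and $w$, real on $\mathbb R$, such that*

*(i) $\varphi(S)\subset Q$ and $\varphi(\mathbb R)\subset[2L,2B]$;*

*(ii) $w(0)=w'(0)=0$ and $|w(b)|\le C_0\min\{1,e^{(\operatorname{Re}b-L)/2}\}$ on $S$;*

*(iii) $|\varphi(b)-b|+|1-w(b)|+|w(-b)|\le C_0E(b)$ for $2L\le b\le B$.*

*Proof.* Let $k(s)=k_0\exp(-s^2-\cosh(s/2))$, with $k_0$ such that $\int_{\mathbb R}k=1$. Since $\operatorname{Re}\cosh(s/2)\ge0$ on $S$, we have $|k(s)|\le Ce^{-(\operatorname{Re}s)^2}$ there. Let $\chi$ and $\omega$ be the entire functions which vanish at $-\infty$ and satisfy $\chi'=k$, $\omega'=\chi$. As $k$ is even,

$$
\chi(s)+\chi(-s)=1,\qquad\omega(s)-\omega(-s)=s .
$$

Integration along horizontal rays gives $|\chi(s)|+|\omega(s)|\le Ce^{\operatorname{Re}s}$ for $s\in S$ with $\operatorname{Re}s\le0$. Consequently $\chi(s)$ and $\omega(s)-\max\{\operatorname{Re}s,0\}$ are bounded on $S$. For real $s\ge0$ we also have

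$$
\chi(-s)+\omega(-s)\le C\exp(-\cosh(s/2)). \tag{6}
$$

Define

$$
\varphi(b)=2L+\omega(b-2L)-\omega(b-2B),\qquad w(b)=\big(1-e^{1-\cosh(b/2)}\big)\chi(b-L).
$$

The bounds on $S$ give (ii) and the first inclusion in (i). On $\mathbb R$ the function $\varphi$ increases from $2L$ to $2B$. Finally, (iii) follows from (6) and the identity $\varphi(b)-b=\omega(2L-b)-\omega(b-2B)$, since $2B-b\ge b-2L$. □

### 4.3 Prescribing the effective diffusivity

**Proposition 1.** *Let $d\ge2$ and let $B$ be large enough, depending only on $d$. Let $g$ be entire and real on $\mathbb R$, with $|g(b)|\le B^{-2}$ for $|\operatorname{Im}b|\le C_0$. Then there is $U\in C^\infty(\mathbb T^d;[0,1])$ such that $M_U/Z_U=\kappa I$ for a scalar function $\kappa$, and*

$$
\Big|\frac{2B^6\kappa(b)}{b}-1-g(b)\Big|<\exp\big(-B^{-33}e^{b/2}\big),\qquad 96\log B\le b\le B. \tag{7}
$$

*Proof.* Let us set

$$
f=B^{-4},\qquad\tau=B^{-9},\qquad\Lambda=B^{15},\qquad L=32\log B,
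$$

and take $Q,E,\varphi,w$ from Lemma 5. All implied constants depend only on $d$. On $Q$ we have $1\le|b|\le3B$ and $e^{-b}=O(B^{-64})$.

*Step 1: the base medium.* The potential $\sqrt{x_1}$, $0\le x_1<1$, has mass

$$
P(b)=\int_0^12ue^{-bu}\,\mathrm du=2b^{-2}\big(1-(1+b)e^{-b}\big)
$$

and diagonal entries $1/P(-b),P(b),\dots,P(b)$. Laminate it with a proportion $f$ of the zero potential, with normal $e_2$. We obtain a unit medium with mass $Z^0=f+(1-f)P(b)$ and diagonal entries

$$
M^0_1=f+\frac{1-f}{P(-b)},\qquad M_2^0=\Big(f+\frac{1-f}{P(b)}\Big)^{-1},\qquad M^0_i=Z^0\quad(i\ge3).
$$

On $Q$ we have $P(b)=2b^{-2}(1+O(B^{-63}))$ and $1/P(-b)=O(B^{-62})$. The functions above are therefore holomorphic on $Q$, where

$$
Z^0=2b^{-2}(1+O(B^{-2})),\qquad |M_i^0|\ge B^{-4}/2. \tag{8}
$$

*Step 2: a reference membrane.* With $q=e^{(b-L)/2}$, define

$$
\psi(b)=2\log(1+q)+\frac{Lq}{1+q},\qquad r_0(b)=1+\Lambda(\psi(b)-\psi(0)).
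$$

The function $\psi$ is holomorphic for $|\operatorname{Im}b|<2\pi$. It extends to $\operatorname{Re}b<L$ by the same formula, and to $\operatorname{Re}b>L$ by

$$
\psi(b)=b+2\log(1+1/q)-\frac{L}{1+q}.
$$

On $S$ we have $\operatorname{Re}q\ge0$, and hence $|\psi|\le(2+L)|q|$. Since $e^{-L/2}=B^{-16}$, both $\Lambda\psi(0)$ and $r_0'(0)$ are $O(L/B)$. In particular $r_*:=1-\Lambda\psi(0)>0$, and

$$
r_0(b)=\Lambda b+O(1),\qquad r_0(-b)=1+O(L/B)\qquad(b\in Q). \tag{9}
$$

At $b=t+i\pi$ we have $q=ie^{(t-L)/2}$, so that

$$
\operatorname{Im}r_0(t+i\pi)\ge2\Lambda\arctan e^{(t-L)/2}\ge\Lambda\min\{1,e^{(t-L)/2}\}. \tag{10}
$$

*Step 3: the required resistances.* Suppose that $r_1,\dots,r_d$ satisfy the hypotheses of Lemma 4 and $r_j'(0)=r_0'(0)$. For $j=1,\dots,d$ in turn, laminate the current medium with a proportion $\tau$ of the membrane associated with $r_j$, using the normal $e_j$ and $j'=j+1$ modulo $d$.

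All the membranes have mass $v(b)=1-r_0'(0)(1-e^{-b})$. The final mass is therefore independent of the choice of the $r_j$, and by (8) it satisfies

$$
Z=(1-\tau)^dZ^0+\big(1-(1-\tau)^d\big)v=2b^{-2}(1+O(B^{-2}))\qquad\text{on }Q. \tag{11}
$$

For $i\ne j$, the $i$-th entry $v_{ij}$ of the $j$-th membrane is $r_j(-b)$ if $i=j'$, and $v(b)$ otherwise. By (H3), the final diagonal entries are

$$
M_i=s_i+\frac{(1-\tau)^{d-i}}{(1-\tau)/p_i+\tau r_i}, \tag{12}
$$

where

$$
p_i=(1-\tau)^{i-1}M_i^0+\tau\sum_{j<i}(1-\tau)^{i-1-j}v_{ij},\qquad s_i=\tau\sum_{j>i}(1-\tau)^{d-j}v_{ij}.
$$

Let $\bar p_i$ and $\bar s_i$ denote the same expressions with every $r_j(-b)$ replaced by $r_0(-b)$. They do not depend on the $r_j$ and are holomorphic on $Q$. By (8) and (9), $1/\bar p_i=O(B^4)$ and $\bar s_i=O(B^{-9})$ there.

The value which we want for $M_i$ is

$$
a(b)=\frac{b\,Z(b)(1+g(b))}{2B^6}=\frac{1+O(B^{-2})}{B^6\,b}\qquad(b\in Q).
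$$

Solving (12) for the resistance, with $\bar p_i,\bar s_i$ in place of $p_i,s_i$, leads us to define

$$
R_i=\frac1\tau\Big(\frac{(1-\tau)^{d-i}}{a-\bar s_i}-\frac{1-\tau}{\bar p_i}\Big).
$$

Since $\bar s_i/a=O(B^{-2})$, the function $R_i$ is holomorphic on $Q$ and equals $\Lambda b(1+O(B^{-2}))$. By (9) and $|b|\le3B$,

$$
h_i:=R_i-r_0=O(\Lambda/B)\qquad\text{on }Q. \tag{13}
$$

The function $h_i$ is real on $[2L,2B]$, and Cauchy's estimate gives $h_i'=O(\Lambda/B)$ on that interval.

*Step 4: the corrected membranes.* We now choose

$$
r_i(b)=r_0(b)+w(b)\,h_i(\varphi(b)).
$$

By Lemma 5, this function is holomorphic near $S$ and real on $\mathbb R$, with $r_i(0)=1$ and $r_i'(0)=r_0'(0)$. By (13),

$$
|r_i(b)-r_0(b)|\le O(\Lambda/B)\min\{1,e^{(\operatorname{Re}b-L)/2}\}\qquad\text{on }S.
$$

Comparing with (10), we see that the imaginary part of $r_i$ is nonnegative on the upper boundary of $S$ for large $B$. The same estimate and $|\psi|\le(2+L)|q|$ give the growth condition of Lemma 4. The laminate of Step 3 therefore exists and is a unit medium.

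*Step 5: the error.* Let $3L\le b\le B$. Lemma 5(iii) and the bounds on $h_i$ and $h_i'$ give

$$
r_i(b)=R_i(b)\big(1+O(\Lambda E(b))\big),\qquad r_i(-b)=r_0(-b)\big(1+O(\Lambda E(b))\big).
$$

The entry $M_i$ is obtained from positive numbers by nested arithmetic and harmonic means, which are monotone and homogeneous of degree one. If $r_i(b)$ is replaced by $R_i(b)$ and each $r_j(-b)$ by $r_0(-b)$, these means give exactly $a(b)$. Hence

$$
M_i(b)=a(b)\big(1+O(\Lambda E(b))\big),\qquad i=1,\dots,d.
$$

Writing $X=B^{-32}e^{b/2}\ge B^{16}$, we have $\Lambda E(b)=B^{15}e^{-X/2}=o(e^{-X/B})$ uniformly in $b$. Thus each $M_i/Z$ satisfies (7) in place of $\kappa$, and Lemma 3 provides the potential $U$. □

We can now show that both exponents in Theorem 1 are optimal.

**Theorem 2.** *Let $d\ge2$ and let $H$ be large enough, depending on $d$ and $J$. There are potentials $V_1^{\mathrm a},V_1^{\mathrm b}\in\mathcal V_H$ such that*

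$$
m(V_1^{\mathrm a})\ge H^{-34}e^{H/(2\sigma_-)},\qquad\delta(V_1^{\mathrm b})\le\exp\big(-H^{-34}e^{H/(2\sigma_+)}\big).
$$

*For both potentials, $K(\sigma)$ is a multiple of the identity and $K(\sigma)\ge H^{-6}I$ on $J$.*

*Proof.* Let $B=H/\sigma_-$ and $\Sigma_*=H/(2B^6)$. For large $H$ we have $H/\sigma_+\ge96\log B$. Proposition 1, with $V_1=HU$, gives a scalar diffusivity such that

$$
\Big|\frac{\Sigma(\sigma)}{\Sigma_*}-1-g(H/\sigma)\Big|<\exp\big(-B^{-33}e^{H/(2\sigma)}\big),\qquad\sigma\in J. \tag{14}
$$

Since $\Sigma_*=\sigma_-^6H^{-5}/2$, the lower bound on $K$ follows. The choice $g=0$ gives $\delta(V_1)\le4\exp(-B^{-33}e^{H/(2\sigma_+)})$, and defines $V_1^{\mathrm b}$.

For $V_1^{\mathrm a}$ we take

$$
g(b)=e^{-(C_0+1)n}\cos(nb),\qquad n=\Big\lfloor\frac{B^{-33}e^{(B-1)/2}}{C_0+2}\Big\rfloor .
$$

Then $|g|\le e^{-n}\le B^{-2}$ for $|\operatorname{Im}b|\le C_0$. If $H/\sigma\in[B-1,B]$, the right-hand side of (14) is at most $e^{-(C_0+2)n}$, which is smaller than the amplitude of $g$. Hence $\Sigma-\Sigma_*$ changes sign between consecutive points of this interval at which $\cos(nb)=\pm1$. It has at least $n/\pi-2\ge H^{-34}e^{B/2}$ zeros in $J$. □

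**Remark 2.** The coincidences can also be spread over all of $J$. With $n=\lfloor B^{-33}e^{H/(2\sigma_+)}/(C_0+2)\rfloor$, the same argument shows that $\Sigma(H/b)=\Sigma_*$ somewhere in every subinterval of $[H/\sigma_+,H/\sigma_-]$ of length $2\pi/n$.

## 5 Fast potentials of arbitrary height

When the oscillation is unrestricted, the bounds in (4) are the only constraint on $K$ which survives uniform limits. This contrasts with the monotonicity in Remark 1.

**Theorem 3.** *Let $d\ge2$. The uniform closure on $J$ of the functions $K(\cdot)$ generated by potentials $V_1\in C^\infty(\mathbb T^d)$ is the set of all continuous symmetric matrix functions $K_*$ with $0\le K_*\le I$.*

*Proof.* One inclusion follows from (4). For the other, we use the variable $b=1/\sigma\in[b_-,b_+]$. Let $\mathcal K$ be the set of continuous positive definite functions $M$ such that $(M,1)$ is a uniform limit of media on this interval. It contains $I$ and is closed under uniform limits which are positive definite. By (H1) and mollification, every element of $\mathcal K$ belongs to the closure in the statement.

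Let $e=\nu/|\nu|$ with $\nu\in\mathbb Z^d\setminus\{0\}$, and let $R\ge0$ be continuous. We claim that

$$
M\in\mathcal K\implies(M^{-1}+R\,e\otimes e)^{-1}\in\mathcal K. \tag{15}
$$

By closedness we may assume $R>0$. Extend $R$ to a nonnegative continuous function supported in $[b_-/2,2b_+]$. Fix $\ell>b_+/b_-$, and put $\Phi(s)=(e^s+e^{-\ell s})^{-1}$ and $\Phi_0=\int_{\mathbb R}\Phi$.

For large $n$ and $t\in[b_-/2,2b_+]$, let $w_t=(e^{-nt}+e^{\ell nt})^{-1}$. Laminate the constant potentials $-n$ and $\ell n$, in proportions $w_te^{-nt}$ and $w_te^{\ell nt}$, with an integer normal orthogonal to $\nu$. The mass of this medium and its entry along $e$ both equal

$$
z_t(b)=w_t/\Phi(n(b-t)).
$$

Let $\rho(\mathrm dt)=n\Phi_0^{-1}R(t)w_t\,\mathrm dt$, and let $\tau$ be its total mass, which tends to $0$ as $n\to\infty$. Laminating according to $\rho/\tau$ with normal $\nu$ gives a medium $(G,Z_G)$. The vector $e$ is an eigenvector of $G$, we have $G\le Z_GI$, and

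$$
\frac{\tau}{e\cdot G(b)e}=\int n\Phi_0^{-1}\Phi(n(b-t))R(t)\,\mathrm dt\to R(b),\qquad\tau Z_G(b)=\int z_t(b)\,\rho(\mathrm dt)\to0,
$$

uniformly on $[b_-,b_+]$. The second limit holds because $w_tz_t\le e^{-2\ell nt}(e^{nb_+}+e^{\ell nt})$ and $2\ell t\ge\ell b_->b_+$.

Now laminate a fixed medium $(M',Z')$ with a proportion $\tau$ of $(G,Z_G)$, with normal $\nu$. The mass tends to $Z'$. By (H3), the quadratic form of the laminate at $\xi$ is the minimum over $s\in\mathbb R$ of

$$
(1-\tau)(\xi-se)\cdot M'(\xi-se)+\tau\,\xi\cdot G\xi+2(1-\tau)s\,\xi\cdot Ge+(1-\tau)^2s^2\,\frac{e\cdot Ge}{\tau}.
$$

Since $\tau G\to0$ and $Ge\to0$, the coefficients of this polynomial converge uniformly to those of $(\xi-se)\cdot M'(\xi-se)+s^2/R$. The minimum of the latter is $\xi\cdot(M'^{-1}+R\,e\otimes e)^{-1}\xi$. Letting $(M',Z')\to(M,1)$ proves (15).

Finally, it suffices to treat $K_*$ with $0<K_*<I$. Interpolate $K_*^{-1}-I$ piecewise linearly, diagonalize it at the nodes, and replace the eigenvectors by nearby rational directions. This approximates $K_*^{-1}-I$ uniformly by finite sums of terms $R\,e\otimes e$ as in (15). Applying (15) repeatedly, starting from $I$, gives $K_*\in\mathcal K$. □

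## 6 Consequences for the posterior

Let us return to the inference of $\vartheta=(\alpha,\sigma)$ from $\mathbf y=(y_1,\dots,y_N)$, where $y_k=x^\varepsilon(k\Delta)+\eta_k$ and $\Delta>0$. We denote by $p^\varepsilon(\mathbf y\mid\vartheta)$ the likelihood and by $\mu^\varepsilon_\sigma(\cdot\mid\mathbf y)$ the $\sigma$-marginal of the posterior. The superscript $0$ indicates that (1) is replaced by (2) in the likelihood. We write $\mu_{\mathrm{pr},\sigma}$ for the $\sigma$-marginal of the prior.

**Assumption 1.**

(i) The potential $V_0$ is smooth, has bounded Hessian, and satisfies $x\cdot\nabla V_0(x)\ge c_1|x|^2-c_2$ with $c_1>0$.

(ii) The law of $x_0$ is fixed and has a finite second moment. The $\eta_k$ are i.i.d. $\mathcal N(0,\gamma^2I)$ with $\gamma>0$. The variables $\vartheta,x_0,W,(\eta_k)$ are independent.

(iii) Under the prior, $\lambda=\alpha/\sigma$ and $\sigma$ are independent, $\sigma\in J$, and $\lambda$ lies in a compact subset of $(0,\infty)$.

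The equicontinuity assumption of [2] is not needed below.

**Theorem 4.** *Let Assumption 1 hold, and let $d$, $H$, $V_1^{\mathrm a}$ and $V_1^{\mathrm b}$ be as in Theorem 2.*

*(a) For $V_1=V_1^{\mathrm a}$ and every $\lambda>0$, there are at least $H^{-34}e^{H/(2\sigma_-)}$ distinct parameters $\vartheta_j=(\lambda\sigma_j,\sigma_j)$, $\sigma_j\in J$, such that for all $N$, $\mathbf y$, $j$ and $l$,*

$$
\lim_{\varepsilon\to0}\frac{p^\varepsilon(\mathbf y\mid\vartheta_j)}{p^\varepsilon(\mathbf y\mid\vartheta_l)}=\frac{p^0(\mathbf y\mid\vartheta_j)}{p^0(\mathbf y\mid\vartheta_l)}=1 .
$$

*(b) For $V_1=V_1^{\mathrm b}$, let $\vartheta$ be drawn from the prior and $\mathbf y$ from the multiscale model. For every $N$,*

$$
\limsup_{\varepsilon\to0}\ \mathbb E\,d_{\mathrm{TV}}\big(\mu^\varepsilon_\sigma(\cdot\mid\mathbf y),\mu_{\mathrm{pr},\sigma}\big)\le CN\exp\big(-\tfrac12H^{-34}e^{H/(2\sigma_+)}\big),
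$$

*where $C$ is independent of $N$ and $H$. The same bound holds with $\mu^0_\sigma$ in place of $\mu^\varepsilon_\sigma$.*

*Proof.* The likelihood $p^\varepsilon(\mathbf y\mid\vartheta)$ is the expectation of a product of Gaussian densities, which is a bounded continuous function of the path. It therefore converges to $p^0(\mathbf y\mid\vartheta)>0$ for every $\mathbf y$ and $\vartheta$. Since $p^0$ depends on $\vartheta$ only through $\mathcal H(\vartheta)$, Theorem 2 gives (a). By Scheffé's lemma, the joint law of $(\vartheta,\mathbf y)$ also converges in total variation to its homogenized counterpart.

For (b), let $X$ solve $\mathrm dX=-\lambda\nabla V_0(X)\,\mathrm dt+\sqrt2\,\mathrm dW$ with $X(0)=x_0$. Since $\Sigma(\sigma)$ is scalar, $x^0$ has the law of $X(\Sigma(\sigma)\,\cdot)$. Itô's formula and Assumption 1 give $\sup_t\mathbb E|X(t)|^2\le C$, uniformly in $\lambda$. Consequently

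$$
\mathbb E|X(t)-X(s)|^2\le C|t-s|,
$$

by the equation when $|t-s|\le1$ and by the moment bound otherwise.

Write $\delta=\delta(V_1^{\mathrm b})$, so that $|\Sigma(\sigma)-\Sigma(\sigma_+)|\le\sigma_+\delta$ on $J$. Let $P_{\lambda,\sigma}$ be the law of $\mathbf y$ in the homogenized model. The total variation distance between $\mathcal N(u,\gamma^2I)$ and $\mathcal N(u',\gamma^2I)$ is at most $|u-u'|/(2\gamma)$. Using the same path $X$ for both temperatures, we obtain

$$
d_{\mathrm{TV}}(P_{\lambda,\sigma},P_{\lambda,\sigma_+})\le\frac1{2\gamma}\Big(\sum_{k=1}^NC\sigma_+\delta\,k\Delta\Big)^{1/2}\le CN\sqrt\delta=:D.
$$

Let $\bar P$ be the prior average of $P_{\lambda,\sigma_+}$ over $\lambda$. As $\lambda$ and $\sigma$ are independent, the homogenized law of $(\sigma,\mathbf y)$ is within $D$ of $\mu_{\mathrm{pr},\sigma}\otimes\bar P$. The multiscale law $\Pi^\varepsilon$ of $(\sigma,\mathbf y)$ is thus within $D+o(1)$ of this product, and its $\mathbf y$-marginal $P^\varepsilon$ is within $D+o(1)$ of $\bar P$. Therefore

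$$
\mathbb E\,d_{\mathrm{TV}}\big(\mu_\sigma^\varepsilon(\cdot\mid\mathbf y),\mu_{\mathrm{pr},\sigma}\big)=d_{\mathrm{TV}}\big(\Pi^\varepsilon,\mu_{\mathrm{pr},\sigma}\otimes P^\varepsilon\big)\le2D+o(1).
$$

The same argument bounds the corresponding expectation for $\mu_\sigma^0$ under $P^0$ by $2D$. Its integrand is at most $1$, so replacing $P^0$ by $P^\varepsilon$ changes it by $o(1)$. The bound on $\delta$ in Theorem 2 concludes the proof. □

**Remark 3.** In Theorem 4 the limit $\varepsilon\to0$ is taken with $N$ and $V_1$ fixed, as in [2]. For fixed $\varepsilon>0$ and nonconstant $V_1$, the invariant density of (1) is proportional to $\exp(-\lambda V_0-V_1(\cdot/\varepsilon)/\sigma)$. It determines $(\alpha,\sigma)$, even after convolution with the Gaussian noise. The loss of identifiability is therefore caused by the homogenization limit.
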